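# A √T Regret Lower Bound for Every Stationary Gaussian Process Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noisy Bayesian optimization (BO) under a stationary Gaussian process prior, and ask whether any kernel permits cumulative regret of smaller order than $\sqrt T$. We show that only the constant kernel does. For every other stationary kernel with continuous sample paths, in every dimension, any algorithm incurs regret $\Omega(\sigma\sqrt T)$ whenever the maximum is attained in the interior of the domain, except on an event of arbitrarily small probability. No smoothness or spectral decay condition is needed. For periodic kernels, the bound holds with a constant independent of both the kernel and the dimension. The earlier bound of Scarlett (2018) required twice differentiable paths in one dimension, and its guaranteed probability was at most $1/2$.

## 1 Introduction

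In Bayesian optimization, an unknown function $f$ is drawn from a Gaussian process (GP), and an algorithm searches for its maximum using noisy queries $x_1,\dots,x_T$. Performance is commonly measured by the *cumulative regret*
$$R_T=\sum_{t=1}^T\Big(\max_x f(x)-f(x_t)\Big).\tag{1}$$
Upper bounds are available for broad classes of kernels (Srinivas et al., 2010). Lower bounds are harder to obtain, since the difficult instances must be typical draws from the prior.

Scarlett (2018) obtained an $\Omega(\sqrt T)$ bound by revealing $f$ to the algorithm up to a small translation, which is possible for any stationary kernel. Smoothness is then used to check, by Taylor expansion, that the two translates have no common near-maximizer and cannot be told apart without incurring regret.

For a general kernel, the second property is in doubt. A path might have a broad summit and sharp features elsewhere, and these could act as *landmarks* that reveal the translation cheaply. Stationary non-Gaussian priors can behave in this way, with arbitrarily small regret exponent (see Section 4). We ask whether some choice of spectrum, however irregular, gives a Gaussian prior such landmarks, and we prove that none does.

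### 1.1 Related Work

The closest result is Theorem 2 of Scarlett (2018), whose testing argument draws on Raginsky and Rakhlin (2011). It concerns twice differentiable paths on $[0,1]$ with a locally quadratic interior maximum, and bounds the regret averaged over the noise. An erratum in the arXiv version halves the probability with which it holds.

Bayesian lower bounds are also known for certain specific processes. Wang, Tan and Scarlett (2022) obtained $\Omega(\sigma\sqrt{T/\log T})$ for Brownian motion. Rusmevichientong and Tsitsiklis (2010) obtained $\Theta(\sqrt T)$ Bayesian regret for linear bandits on a sphere, which includes the kernel $\cos 2\pi(x-x')$.

For the squared exponential (SE) kernel and the Matérn-$\nu$ kernel with $\nu>2$, high-probability upper bounds of order $\sqrt T$, up to logarithmic factors, now hold in every dimension (Iwazaki, 2025; Takeno and Iwazaki, 2026). The latter paper notes the absence of high-probability lower bounds.

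In the non-Bayesian setting, $f$ has bounded norm in the reproducing kernel Hilbert space (RKHS). There, the kernel-specific lower bounds of Scarlett, Bogunovic and Cevher (2017) were recently extended to general kernels by Ma and Scarlett (2026). These are worst-case bounds, and do not apply to typical draws from the prior.

### 1.2 Our Results and Their Implications

**Main Results (Informal).** *Under any non-constant stationary GP prior with continuous paths, the maximum is interior with positive probability. On all but an arbitrarily small part of that event, any algorithm has $R_T=\Omega(\sigma\sqrt T)$. For periodic kernels, $\mathbb E[R_T]\ge c\min\{T\,\mathbb E[\max f],\sigma\sqrt T\}$ with an absolute constant $c>0$.*

We highlight the following consequences:

- The bound has no logarithmic loss. It covers singular and lacunary spectra, and paths that are not Hölder continuous.
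- It applies to the realized regret, so the high-probability upper bounds cited above are optimal in $T$ up to logarithmic factors.
- The factor $1/2$ in the erratum is replaced by an arbitrarily small additive loss. In one dimension, the resulting probability is the best possible for every kernel.
- Neither stationarity nor Gaussianity can be dropped.

Section 3 states the results and deduces them from three lemmas, two of which are proved in the appendices.

## 2 Problem Setup

### 2.1 Bayesian Optimization

The domain $D\subset\mathbb R^d$ is compact with non-empty interior. The function $f$ is a zero-mean GP on $\mathbb R^d$. At time $t$, the algorithm chooses $x_t\in D$ and observes $f(x_t)$ plus independent $N(0,\sigma^2)$ noise. The maximum in (1) is over $D$. The algorithm may be randomized, and may know the kernel, $\sigma$ and $T$.

### 2.2 Technical Assumptions

**Assumption 1.** The covariance has the form $k(x-x')$, the function $k$ is not constant, and $f$ has continuous sample paths.

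Let $\Pi=\{\tau:k(\tau)=k(0)\}$. This is a closed subgroup of $\mathbb R^d$, usually $\{0\}$, and $f$ is almost surely $\Pi$-periodic. Let $\mathcal I$ be the event that $\max_D f$ is attained at an interior point of $D$.

Assumption 1 implies $\mathbb P[\mathcal I]>0$. To see this, fix an interior point $x_0$. The function $k(\cdot-x_0)$ lies in the RKHS, so $f$ is uniformly close to it on $D$ with positive probability. In that case every maximizer is close to $x_0+\Pi$, and periodicity gives a maximizer close to $x_0$.

The next assumption is used only in Theorem 2.

**Assumption 2.** The domain contains a full period, i.e., $D+\Pi=\mathbb R^d$.

## 3 Lower Bounds

**Theorem 1.** (General Kernels) *Under Assumption 1, for every $\eta\in(0,1)$ there exists $c=c(k,D,\eta)>0$ such that, for all $T\ge1$, all $\sigma>0$, and every algorithm,*
$$\mathbb P\Big[\mathcal I\cap\big\{R_T<c\min\{T,\sigma\sqrt T\}\big\}\Big]\le\eta.$$
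*In particular, $\mathbb E[R_T]=\Omega(\min\{T,\sigma\sqrt T\})$.*

The probability is over $f$, the noise, and the algorithm. Markov's inequality converts it to the form used by Scarlett (2018): with probability at least $\mathbb P[\mathcal I]-2\eta$ over $f$, we have $\mathbb E[R_T\mid f]\ge\frac c2\min\{T,\sigma\sqrt T\}$.

**Theorem 2.** (Periodic Kernels) *There is an absolute constant $c>0$ such that, under Assumptions 1 and 2, for all $\eta\in(0,1)$, $T\ge1$, $\sigma>0$, and every algorithm,*
$$\mathbb P\Big[R_T<c\,\eta^7\min\big\{T\,\mathbb E[\max f],\ \sigma\sqrt T\big\}\Big]\le\eta.$$

The first term in the minimum is necessary, since it is the expected regret of always querying the same point.

### 3.1 Reduction to Hypothesis Testing

Following Scarlett (2018), we compare translates of one sample path. For a fixed function $f_i$, write $r_i=\max_Df_i-f_i$ and $R_{T,i}=\sum_t r_i(x_t)$, and let $\mathbb P_i$ denote probability when the algorithm is run on $f_i$. The relevant distance between two hypotheses is the one between the *square roots* of their regret functions.

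**Lemma 1.** *Suppose that $\max_Df_0=\max_Df_1$ and $(\sqrt{r_0}-\sqrt{r_1})^2\le b$ on $D$. Then for $0<\tau\le Tb/2$,*
$$\mathbb P_0[R_{T,0}<\tau]\le\mathbb P_1[R_{T,0}<\tau]+2b\sqrt T/\sigma.$$

*Proof.* Stop the algorithm as soon as it proposes a query that would bring $\sum_t r_0(x_t)$ to $\tau$ or more, and do not answer that query. The stopped transcript determines whether $R_{T,0}<\tau$. We have
$$(f_0-f_1)^2=(r_0-r_1)^2\le b\big(2\sqrt{r_0}+\sqrt b\big)^2\le 8br_0+2b^2.$$
By the chain rule, the KL divergence from the $\mathbb P_0$-law of the stopped transcript to its $\mathbb P_1$-law is at most $(8b\tau+2Tb^2)/(2\sigma^2)\le3Tb^2/\sigma^2$. Pinsker's inequality completes the proof. ∎

### 3.2 Auxiliary Lemmas

We first replace the boundary of $D$ by a quadratic penalty. For a function $g$, a curvature $K\ge0$, and a center $\theta\in\mathbb R^d$, define
$$r_\theta(x)=\max_{y\in\mathbb R^d}\Big\{g(y)-\tfrac K2|y-\theta|^2\Big\}-g(x)+\tfrac K2|x-\theta|^2.$$
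For a shift $\Delta\in\mathbb R^d$, let
$$S=\inf_x\big\{r_\theta(x)+r_\theta(x+\Delta)\big\},\qquad U=\sup_x\Big(\sqrt{r_\theta(x+\Delta)}-\sqrt{r_\theta(x)}\Big)^2.\tag{2}$$
Thus $S$ measures the cost of confusing the two translates, and $U$ measures the best available landmark. We always have $S\le U$, as is seen by taking $x$ to be a zero of $r_\theta$. Our main technical result is that the reverse inequality holds on average.

**Lemma 2.** (Shift Inequality) *There is an absolute constant $C_0$ with the following property. Let $g$ be a zero-mean stationary GP with continuous paths, and let $K>0$. Then for all $\theta$, $\Delta$, and $t>0$,*
$$\tfrac K4|\Delta|^2\le\mathbb E[S]\le\mathbb E[U]\le C_0\,\mathbb E[S],\qquad\mathbb P\big[S<t\,\mathbb E[S]\big]\le2t.$$
*Moreover, $\mathbb E[S]$ is finite and tends to zero as $\Delta\to0$. Under Assumption 2, the same holds for $K=0$.*

*Proof.* See Appendix A. ∎

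Let $g$ have kernel $k$, and define $\varrho(\Delta)=\sqrt{\mathbb E[U]}$. This depends on $K$ but, by stationarity, not on $\theta$. The function $\varrho$ is even, and is subadditive by the triangle inequality. Lemma 2 therefore shows that it is continuous. The same lemma and Markov's inequality give
$$\mathbb P\big[S<\varrho(\Delta)^2/L\ \text{ or }\ U>L\varrho(\Delta)^2\big]\le(2C_0+1)/L.\tag{3}$$

We call $f$ *$(\Delta,L)$-regular* if $f_0=f$ and $f_1=f(\cdot+\Delta)$ have the same maximum on $D$, and
$$r_0+r_1\ge\varrho(\Delta)^2/L,\qquad(\sqrt{r_0}-\sqrt{r_1})^2\le L\varrho(\Delta)^2\qquad\text{on }D.$$
The next lemma transfers (3) to the original domain.

**Lemma 3.** *Suppose that Assumption 1 holds and $\Pi$ is discrete. There are events $\mathcal I_K\subseteq\mathcal I$ with $\mathbb P[\mathcal I\setminus\mathcal I_K]\to0$ as $K\to\infty$, such that for every sufficiently large $K$,*
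$$\lim_{L\to\infty}\ \sup_{0<|\Delta|\le1/K}\mathbb P\big[\mathcal I_K\cap\{f\text{ is not }(\Delta,L)\text{-regular}\}\big]=0.$$

*Proof.* See Appendix B. ∎

### 3.3 Outline of Proof of Lemma 2

The lemma is a probabilistic analogue of Glaeser's inequality, which says that a non-negative function with bounded second derivative has a Lipschitz square root (Glaeser, 1963). As in that argument, a steep slope at a point of small regret would force the regret to become negative further along, unless a second-order remainder intervenes. We must control these remainders at all scales simultaneously, without derivatives.

The quadratic penalty, familiar from cube-root asymptotics (Kim and Pollard, 1990), makes this possible. When its center is randomized, the process seen from its maximizer has a log-concave law, with a normalization that does not depend on the spectrum. This limits how fast the expected maximum can grow when spectral mass is added. Each remainder is a filtered copy of the process, so it can be bounded by adding it to the process and comparing maxima. A dyadic decomposition of Rademacher–Menshov type then combines the scales without a logarithmic loss.

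### 3.4 Proofs of Theorems 1 and 2

**General kernels.** Let $V$ be the largest linear subspace contained in $\Pi$. Since $f$ is constant along $V$, we may project the domain and the queries onto $V^\perp\neq\{0\}$, which can only enlarge $\mathcal I$. We may therefore assume that $\Pi$ is discrete.

Set $m=\lceil4/\eta\rceil$. Using Lemma 3, fix a large $K$ with $\mathbb P[\mathcal I\setminus\mathcal I_K]\le\eta/4$, and then fix $L\ge1$ such that the supremum in that lemma is at most $\eta/(4m)$. Define
$$\alpha^2=\min\Big\{\frac1{16K},\ \frac{\eta\sigma}{32L\sqrt T}\Big\},\qquad\tau=\frac{T\alpha^2}{2m^2L},\qquad b=4L\alpha^2.\tag{4}$$
Since $\varrho$ is continuous and unbounded, we can choose $\Delta_1,\dots,\Delta_m$ with $\varrho(\Delta_i)=i\alpha/m$. For $i\ne j$, subadditivity gives
$$\alpha/m\le\varrho(\Delta_j-\Delta_i)\le2\alpha,$$
and Lemma 2 then gives $|\Delta_j-\Delta_i|\le4\alpha/\sqrt K\le1/K$.

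Condition on $f$, and let $f_i=f(\cdot+\Delta_i)$. Let $J$ be the set of $i$ such that $f_i$ is $(\Delta_j-\Delta_i,L)$-regular for every $j\ne i$. For $i\in J$ and $j\ne i$, every query sequence satisfies $R_{T,i}+R_{T,j}\ge2\tau$. The events $\{R_{T,i}<\tau\}$, $i\in J$, are therefore disjoint. Comparing each $f_i$ with $f_1$ by Lemma 1, we obtain
$$\sum_{i\in J}\mathbb P_i[R_{T,i}<\tau]\le\sum_{i\in J}\Big(\mathbb P_1[R_{T,i}<\tau]+\frac\eta4\Big)\le1+\frac{m\eta}4.$$

Now average over $f$. Each $f_i$ has the same law as $f$. By a union bound over $j$, each index $i\le m$ contributes at least $\mathbb P[\mathcal I_K\cap\{R_T<\tau\}]-\eta/4$ to the expectation of the left-hand side. Hence
$$\mathbb P[\mathcal I_K\cap\{R_T<\tau\}]\le\frac1m+\frac\eta2\le\frac{3\eta}4.$$
Adding $\mathbb P[\mathcal I\setminus\mathcal I_K]$ and substituting (4) proves Theorem 1. ∎

**Periodic kernels.** Take $K=0$. Every translate of $f$ has the same maximum on $D$, and $r_\theta=\max f-f$. Thus (3) directly bounds the probability that $f$ is not regular, for every $\Delta$, and we may take $L=4m(2C_0+1)/\eta$.

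If $x^*$ maximizes $f$, then $U\ge f(x^*)-f(x^*+\Delta)$. Averaging $\Delta$ over the compact group $\mathbb R^d/\Pi$ and taking expectations gives $\max_\Delta\varrho(\Delta)^2\ge\mathbb E[\max f]$.

We can therefore repeat the preceding proof with $\mathcal I_K$ replaced by the sure event and $1/(16K)$ in (4) replaced by $\mathbb E[\max f]$. Since $m^2L^2/\eta=O(\eta^{-7})$, this proves Theorem 2. ∎

## 4 Conclusion and Discussion

We have shown that every non-constant stationary Gaussian prior with continuous paths forces regret of order at least $\sqrt T$. The kernel $\cos2\pi(x-x')$ attains this order (Rusmevichientong and Tsitsiklis, 2010). Three examples on $[0,1]$, with $\sigma$ fixed, show the role of the hypotheses.

**Gaussianity.** Let $f(x)=-\sin^{2p}(\pi(x-\vartheta))$, with $\vartheta$ uniform on $[0,1]$ and $p\ge2$ an integer. This prior is stationary. Its first Fourier coefficient is a non-zero multiple of $e^{-2\pi i\vartheta}$, and $n>2p$ equally spaced queries estimate it with Gaussian error of order $n^{-1/2}$. Committing to the resulting estimate of $\vartheta$ gives expected regret $O(n+Tn^{-p})$, which is $O(T^{1/(p+1)})$ for the best $n$.

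**Stationarity.** Let $f(x)=\xi\sin2\pi x$ with $\xi\sim N(0,1)$. Choosing greedily between $1/4$ and $3/4$ costs at most $\mathbb E[2|\xi|e^{-t\xi^2/(2\sigma^2)}]=O(1/t)$ in round $t+1$. The expected regret is $O(\log T)$, although the maximum is interior and locally quadratic.

**The event $\mathcal I$.** Query each endpoint $\lceil T^{1/4}\rceil$ times, and then commit to the one with the higher average. For any $f$ maximized at an endpoint, $R_T=O(T^{1/4})$ with probability tending to one. Hence, for no kernel on $[0,1]$ can a $\sqrt T$ lower bound hold with limiting probability above $\mathbb P[\mathcal I]$.

Our constant in Theorem 1 depends on the kernel, and we do not know whether $\liminf_T\mathbb E[R_T]/(\sigma\sqrt T)\ge c\,\mathbb P[\mathcal I]$ holds with $c$ absolute. It would also be of interest to gain a factor of $d$ for all kernels with $\Pi$ discrete.

# Supplementary Material

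We use the following standard results.

- **Prékopa (1973).** Marginals and convolutions of log-concave functions are log-concave.
- **Brascamp and Lieb (1976).** If $\xi$ has a log-concave density with respect to the standard Gaussian measure, then $\mathrm{Var}\langle u,\xi\rangle\le|u|^2$. Applied to exponential tilts, this shows that $\langle u,\xi\rangle$ is sub-Gaussian about its mean with variance proxy $|u|^2$.
- **Cameron–Martin** (Bogachev, 1998). Adding an RKHS function to a GP gives an equivalent law.
- **Alexandrov** (Evans and Gariepy, 1992). A convex function on $\mathbb R^n$ has a second-order expansion at almost every point.

## A Proof of Lemma 2 (Shift Inequality)

Throughout, $C$ denotes an absolute constant that may change between occurrences. We assume $\Delta\ne0$, and rescale $g$ so that $K=1$. The case $K=0$ is treated at the end.

**A finite model.** Let $\Gamma$ be a cubic lattice containing $\Delta$, and let $\theta$ be uniform on a fundamental cell $Q$ containing the origin. Until the final step, all extrema over $x$, including those in (2), are taken over $\Gamma$.

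Fix frequencies $\omega_1,\dots,\omega_N\in\mathbb R^d$, and define
$$g_z(x)=\mathrm{Re}\sum_jz_je^{i\omega_j\cdot x},\qquad z\in\mathbb C^N.$$
For $\mu\in[0,\infty)^N$, let $\gamma_\mu$ be the law under which all real and imaginary parts are independent, with those of $z_j$ being $N(0,\mu_j)$. We take $g=g_z$, where $z\sim\gamma_\mu$ is independent of $\theta$ and every $\mu_j>0$. Write $r=r_\theta$ and
$$M(g)=\max_{x\in\Gamma}\big\{g(x)-\tfrac12|x-\theta|^2\big\}.$$
The maximizer $X$ is almost surely unique, because $\theta$ has a density.

**Recentering at the maximizer.** Let $z_j^*=z_je^{i\omega_j\cdot X}$ and $\theta^*=\theta-X$. Then
$$r(X+x)=g_{z^*}(0)-g_{z^*}(x)+\tfrac12|x|^2-x\cdot\theta^*.\tag{5}$$
Let $\mathcal C$ be the convex set of pairs $(z^*,\theta^*)$ for which the right-hand side is non-negative for all $x\in\Gamma$.

Up to a null set, $X=x$ holds exactly when $((z_je^{i\omega_j\cdot x})_j,\theta-x)\in\mathcal C$. These rotations preserve $\gamma_\mu$, and the cells $Q-x$ tile $\mathbb R^d$. Summing over $x$, we find that $(z^*,\theta^*)$ has the log-concave law
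$$|Q|^{-1}\mathbf 1_{\mathcal C}(z,\theta)\,\gamma_\mu(dz)\,d\theta.\tag{6}$$
In particular, $z^*$ has law $w\,d\gamma_\mu$, where $w(z)=|\{\theta:(z,\theta)\in\mathcal C\}|/|Q|$. The function $w$ is log-concave and *does not depend on $\mu$*. The constraints at the lattice neighbors of the origin show that it grows at most polynomially.

The set $\mathcal C$ is invariant under $(z,\theta)\mapsto(\bar z,-\theta)$. Hence $\mathbb E[\theta^*]=0$ and $\mathbb E[z^*]$ is real.

**The lower tail of $S$.** By (5), $S$ is a concave function of $(z^*,\theta^*)$. By (6) and Prékopa's theorem, $G(u)=\mathbb P[S\ge u]$ is log-concave, with $G(0)=1$. Therefore $G(v)\le G(u)^{v/u}$ for $v\ge u>0$, and integration gives
$$\mathbb E[S]\le u+\frac{u}{\log(1/G(u))}.$$
For $u=t\,\mathbb E[S]$ with $t\le1/2$, we obtain $1-G(u)\le\log(1/G(u))\le t/(1-t)\le2t$. The claim is trivial for larger $t$.

**Adding spectral mass.** Let $F(\mu)=\mathbb E[M(g_z)]$ for $z\sim\gamma_\mu$. Write $z_j=a_j\xi_j$ with $a_j^2=\mu_j$ and $\xi\sim\gamma_{\mathbf 1}$. As a function of $a$, $F$ is convex and even in each coordinate, so it is non-decreasing in each $\mu_j$. Uniqueness of $X$ and dominated convergence show that it is differentiable, with $\partial F/\partial a_j=\mathbb E[\mathrm{Re}\,\xi_je^{i\omega_j\cdot X}]$. Thus, for positive $\mu$,
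$$\psi_j(\mu):=2\frac{\partial F}{\partial\mu_j}\ge0,\qquad\mathbb E[z_j^*]=\mu_j\psi_j(\mu).\tag{7}$$
We abbreviate $\psi_j=\psi_j(\mu)$.

**Lemma 4.** *For every $\lambda\in[0,\infty)^N$, we have $F(\mu+\lambda)\le F(\mu)+\sum_j\lambda_j\psi_j$.*

*Proof.* The function $q(u)=\int w(z+u)\gamma_\mu(dz)$ is smooth, positive and log-concave. We have $q(0)=1$, and the $j$-th component of its gradient at zero is $\mathbb E[z_j^*]/\mu_j=\psi_j$. Hence
$$\log q(u)\le\sum_j\psi_j\,\mathrm{Re}\,u_j.\tag{8}$$

Fix any $\lambda'\ge0$, and let $\psi'_j=\psi_j(\mu+\lambda')$. Since $\int w\,d\gamma_{\mu+\lambda'}=1$, the measure $q\,d\gamma_{\lambda'}$ is a probability measure. For independent $z\sim\gamma_\mu$ and $u\sim\gamma_{\lambda'}$, we have
$$\mathbb E[u_j\mid z+u]=\frac{\lambda'_j}{\mu_j+\lambda'_j}(z_j+u_j).$$
By (7) applied at $\mu+\lambda'$, the mean of $u_j$ under $q\,d\gamma_{\lambda'}$ is therefore $\lambda'_j\psi'_j$.

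Among laws with a given mean, a translated Gaussian minimizes the KL divergence to $\gamma_{\lambda'}$. Combining this fact with (8) gives
$$\frac12\sum_j\lambda_j'(\psi_j')^2\le\int q\log q\,d\gamma_{\lambda'}\le\sum_j\lambda'_j\psi_j\psi'_j.\tag{9}$$

Now fix $\kappa>0$, and choose $\lambda'$ to maximize $F(\mu+\lambda')-\sum_j\lambda'_j(\psi_j+\kappa)$ over the box $0\le\lambda'\le\lambda$. Whenever $\lambda'_j>0$, optimality forces $\psi_j'\ge2\psi_j+2\kappa$. This contradicts (9) unless $\lambda'=0$. The maximum is thus $F(\mu)$, and letting $\kappa\to0$ proves the lemma. ∎

**Filtered copies of the process.** For $B\in\mathbb C^N$, let $Bg$ be the function with coefficients $B_jz_j$.

**Lemma 5.** *For each $B\in\mathbb C^N$ and $t>0$, there is a random variable $\Xi$ such that*
$$Bg(x)\le r(x)/t+\Xi\quad\text{for all }x\in\Gamma,\qquad\mathbb E[\Xi]\le\sum_j\big(5|B_j|+4t|B_j|^2\big)\mu_j\psi_j,$$
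*and $\Xi$ is sub-Gaussian about its mean with variance proxy $\sum_j|B_j|^2\mu_j$.*

*Proof.* Let $Y$ attain $M(g+tBg)$, and set $\Xi=Bg(Y)$. Then $tBg(x)-r(x)\le tBg(Y)-r(Y)\le t\Xi$, which is the first claim.

Evaluating at $Y$ and at $X$, respectively, gives
$$t\Xi\le M(g+2tBg)-M(g+tBg),\qquad M(g+tBg)\ge M(g)+tBg(X).$$
The process $g+2tBg$ has spectral weights $|1+2tB_j|^2\mu_j$. By monotonicity of $F$ and Lemma 4,
$$\mathbb E[M(g+2tBg)]\le F(\mu)+\sum_j(4t|B_j|+4t^2|B_j|^2)\mu_j\psi_j.$$
Also, $\mathbb E[Bg(X)]\ge-\sum_j|B_j|\mu_j\psi_j$ by (7). These estimates give the bound on the mean.

Finally, let $c_j=(1+tB_j)\sqrt{\mu_j}$ and $\xi^\dagger_j=\xi_je^{i\omega_j\cdot Y}$. The calculation leading to (6) shows that $\xi^\dagger$ has the log-concave density $\xi\mapsto w((c_j\xi_j)_j)$ with respect to $\gamma_{\mathbf 1}$. Since $\Xi=\mathrm{Re}\sum_jB_j\sqrt{\mu_j}\,\xi_j^\dagger$, the Brascamp–Lieb inequality gives the last claim. ∎

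**The scale of the shift.** Let $\epsilon=\mathbb E[S]$, and let $\phi_j\in(-\pi,\pi]$ equal $\omega_j\cdot\Delta$ modulo $2\pi$. Define $p_j=\mu_j\psi_j\phi_j^2/(75\epsilon)$.

**Lemma 6.** *We have $\epsilon\ge|\Delta|^2/4$, $\ \sum_jp_j<1$, and $\mu_j\phi_j^4\le C\epsilon^2p_j$ for each $j$.*

*Proof.* Completing the square gives
$$S=2M(g)-2\max_x\Big\{\frac{g(x)+g(x+\Delta)}2-\frac12\Big|x+\frac\Delta2-\theta\Big|^2\Big\}+\frac{|\Delta|^2}4.\tag{10}$$
Let $\lambda_j=\mu_j(1-\cos\phi_j)/2$ and $\beta(a)=F(\mu-\lambda+a^2\lambda)$. The averaged process in (10) has weights $\mu-\lambda$, and $\theta-\Delta/2$ is uniform modulo $\Gamma$. Hence
$$\epsilon=2\big(\beta(1)-\beta(0)\big)+|\Delta|^2/4.\tag{11}$$
We can write $\beta(a)=\mathbb E[M(g_1+ag_2)]$ for independent processes $g_1,g_2$, so $\beta$ is convex and non-decreasing on $[0,\infty)$. This proves the first claim.

Convexity and Lemma 4, applied at the positive weights $\mu-\frac34\lambda$, give
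$$\beta'(1)\le\beta(2)-\beta(\tfrac12)\le\tfrac{15}2\beta'(\tfrac12)\le15\big(\beta(1)-\beta(0)\big).$$
Using (5), (7) and (11), we deduce that
$$\mathbb E[r(X+\Delta)]=\frac{|\Delta|^2}2+\sum_j\mu_j\psi_j(1-\cos\phi_j)=\frac{|\Delta|^2}2+2\beta'(1)\le15\epsilon.\tag{12}$$
The second claim follows, since $\phi^2\le\frac{\pi^2}2(1-\cos\phi)$ on $[-\pi,\pi]$ and $15\pi^2/2<75$.

For the third claim, let $\tilde g$ be an independent process with unit weight at the single frequency $\omega_j$. For $s>0$, choosing the better of $X$ and $X+\Delta$ gives
$$M(g+s\tilde g)\ge M(g)+s\tilde g(X)+s\big(\tilde g(X+\Delta)-\tilde g(X)\big)_+-r(X+\Delta).$$
Taking expectations and using Lemma 4 and (12), we get
$$s\sqrt{(1-\cos\phi_j)/\pi}\le15\epsilon+s^2\psi_j.$$
Optimizing over $s$ yields $\phi_j^2\le C\epsilon\psi_j$. It remains to multiply by $\mu_j\phi_j^2$. ∎

**Extrapolating a slope.** For $n\in\{1,2,4,\dots\}$, let $B^{(n)}_j=1+n(e^{i\phi_j}-1)-e^{in\phi_j}$. A direct calculation gives
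$$r(x+n\Delta)=r(x)+n\big(r(x+\Delta)-r(x)\big)+B^{(n)}g(x)+\tbinom n2|\Delta|^2.$$
Since the left-hand side is non-negative,
$$n\big(r(x)-r(x+\Delta)\big)\le r(x)+B^{(n)}g(x)+n^2|\Delta|^2.\tag{13}$$

For an index set $I$, let $A_I$ be the vector with entries $\phi_j^2\mathbf 1\{j\in I\}$. Let $J_n=\{j:0<n|\phi_j|\le1\}$. Then
$$B^{(n)}=\tbinom n2A_{J_n}+E^{(n)},\qquad|E^{(n)}_j|\le2\min\{n|\phi_j|,\ n^3|\phi_j|^3\}.\tag{14}$$
For $j\in J_n$ this follows from Taylor's theorem, and otherwise from $|e^{iu}-1|\le|u|$. We bound the two parts of (14) separately.

**The error terms.** Apply Lemma 5 to $E^{(n)}$ with $t=1$, obtaining $\Xi_n$. Both $|E^{(n)}_j|$ and $|E_j^{(n)}|^2$ are at most $4n^2\phi_j^2$, so Lemma 6 gives $\mathbb E[\Xi_n]\le Cn^2\epsilon$. Summing over powers of two, we also have
$$\sum_n\frac{\mathrm{Var}[\Xi_n]}{n^4}\le4\sum_{j:\phi_j\ne0}\mu_j\phi_j^4\sum_n\min\{(n\phi_j)^{-2},(n\phi_j)^2\}\le C\epsilon^2.$$
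Let $Z_1=\sup_n(\Xi_n)_+/n^2$. Bounding the supremum of the centered variables by the square root of their sum of squares, we obtain
$$E^{(n)}g(x)\le r(x)+n^2Z_1\quad\text{for all }n,x,\qquad\mathbb E[Z_1]\le C\epsilon.\tag{15}$$

**The low frequencies.** Order the indices with $\phi_j\ne0$ by increasing $|\phi_j|$, so that each $J_n$ is an initial segment. These indices have $p_j>0$ by Lemma 6. Write $p(I)=\sum_{j\in I}p_j$.

For an initial segment $J$ and $\ell\ge0$, let $J^\ell$ be the shortest initial segment of weight at least $2^{-\ell}\lfloor2^\ell p(J)\rfloor$. These sets increase from $J^0=\emptyset$ and eventually equal $J$. The block $J^\ell\setminus J^{\ell-1}$ has weight at most $2^{1-\ell}$, and is determined by $\lfloor2^\ell p(J)\rfloor$. Therefore, as $J$ varies, at most $2^\ell$ distinct blocks occur at level $\ell$.

For each non-empty block $I$ at level $\ell$, apply Lemma 5 to $A_I$ with $t=\ell^2/\max_{j\in I}\phi_j^2$. By Lemma 6, the resulting variable $\Xi_{\ell,I}$ has mean at most $C\ell^22^{-\ell}\epsilon$ and variance proxy at most $C2^{-\ell}\epsilon^2$. Let $Z_2=\sum_{\ell\ge1}\max_I(\Xi_{\ell,I})_+$, with empty maxima equal to zero. The maximal inequality for sub-Gaussian variables gives
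$$\mathbb E[Z_2]\le C\epsilon\sum_{\ell\ge1}\Big(\ell^22^{-\ell}+\sqrt{\ell2^{-\ell}}\Big)\le C\epsilon.$$
If $I\subseteq J_n$, then $t\ge\ell^2n^2$. Summing over the blocks of $J_n$ therefore yields
$$A_{J_n}g(x)\le\frac{\pi^2}{6n^2}r(x)+Z_2\quad\text{for all }n,x.\tag{16}$$

**Bounding $U$.** Set $Z=Z_1+Z_2+|\Delta|^2$, so that $\mathbb E[Z]\le C\epsilon$. Combining (13)–(16), we have
$$r(x)-r(x+\Delta)\le3r(x)/n+nZ$$
for every $x$ and every power of two $n$. If $r(x)\ge Z$, choose $n$ between $\sqrt{r(x)/Z}$ and twice that value. This gives $r(x)-r(x+\Delta)\le5\sqrt{Zr(x)}$, a bound that is trivial when $r(x)<Z$. Hence
$$\sup_x\Big(\sqrt{r(x)}-\sqrt{r(x+\Delta)}\Big)\le5\sqrt Z.$$
Replacing $\Delta$ by $-\Delta$ leaves $S$ unchanged and bounds the opposite difference. Thus $\mathbb E[U]\le C_0\,\mathbb E[S]$ in the finite model, with $C_0$ independent of the lattice, the spectrum, and the dimension.

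**Passing to the limit.** Let $\mathbb B$ be the separable Banach space of continuous functions with $g(x)=o(|x|)$ at infinity, normed by $\|g\|=\sup_x|g(x)|/(1+|x|)$. A continuous stationary GP lies in $\mathbb B$ almost surely, by the Gaussian tail of its supremum on a unit cube and the Borel–Cantelli lemma.

Such a process is a limit in law, in $\mathbb B$, of finite-spectrum stationary GPs $g_n$ with $\sup_n\mathbb E\|g_n\|^4<\infty$. This follows by a diagonal argument from two steps:

1. Truncating the spectrum to a ball amounts to taking a conditional expectation of $g$. The truncations converge in $L^4(\mathbb B)$ by martingale convergence.
2. A spectral measure supported in a ball is a weak limit of finitely supported measures in that ball with the same mass. The finite-dimensional distributions then converge. Derivatives of each order have uniformly bounded variance, so Sobolev embedding uniformly bounds every moment of the $C^1$ norm on a unit cube. Summing over cubes gives tightness in $\mathbb B$ and the moment bound.

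By Skorokhod's representation, we may assume that $g_n\to g$ almost surely. Use lattices of spacing $|\Delta|/n$, so that the random centers tend to zero. The maxima in (10) converge, so $S_n\to S$ and $U\le\liminf_nU_n$.

By (10), $S_n=O(1+\|g_n\|^2)$, so uniform integrability gives $\mathbb E[S_n]\to\mathbb E[S]<\infty$. Fatou's lemma now transfers both the bound on $\mathbb E[U]$ and the lower tail bound. This proves the inequalities for $\theta=0$, and hence for all $\theta$ by stationarity. Dominated convergence in (10) gives $\mathbb E[S]\to0$ as $\Delta\to0$.

Finally, under Assumption 2, $\sup|g|$ is integrable. As $K\downarrow0$, the two penalized maxima defining $S$ increase to their unpenalized values, and $r_\theta$ converges pointwise. The same limiting argument proves the case $K=0$. ∎

## B Proof of Lemma 3

In this appendix, $r(y)=\max_Df-f(y)$ for all $y\in\mathbb R^d$.

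**Local coordinates in the RKHS.** Write $k(x)=\int\cos(\omega\cdot x)\,\mu(d\omega)$. Since $\Pi$ is discrete, the support of $\mu$ spans $\mathbb R^d$. For large $W$, the map
$$h_0(y)=\int_{|\omega|\le W}\omega\sin(\omega\cdot y)\,\mu(d\omega)$$
therefore has a positive definite Jacobian at zero. Its components lie in the RKHS, are $\Pi$-periodic, and have bounded derivatives of every order.

Choose $\rho>0$ such that the Jacobian is uniformly positive definite on the ball of radius $2\rho$. On that ball, $h_0$ is bi-Lipschitz and its inverse Jacobian is Lipschitz. Cover $D$ by finitely many closed balls $\mathcal B$ of radius $\rho$, and associate with each the translate $h$ of $h_0$ to its center. Let $\Lambda$ bound the operator norm of the Hessian of $s\cdot h_0$ on $\mathbb R^d$, uniformly over $|s|\le1$.

**Growth near a maximizer.** We claim that for any finite vector $h$ of RKHS functions, there is almost surely a finite $A$ such that
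$$|h(y)-h(x)|^2\le A\,r(y)\quad\text{for all }y\in D\text{ and all maximizers }x\in D.\tag{17}$$
The function $v(s)=\max_D(f+s\cdot h)$ is convex and Lipschitz. By Alexandrov's theorem and Fubini's theorem, there is a deterministic $s$ at which it almost surely has a second-order expansion. By Cameron–Martin, the same is true at $s=0$.

Since $h(x)$ is a subgradient at zero, there is then a finite $A>0$ such that, for all $s$,
$$v(0)-r(y)+s\cdot h(y)\le v(s)\le v(0)+s\cdot h(x)+A|s|^2/4.$$
Optimizing over $s$ proves (17).

Applying (17) to the maps $h$ constructed above shows that $r$ grows at least quadratically near any interior maximizer. Applying it to $k(\cdot-u)$ for all $u\in\mathbb Q^d$ shows that any two maximizers differ by an element of $\Pi$ (cf. Kim and Pollard, 1990).

**The events $\mathcal I_K$.** Let $\mathcal I_K$ be the event that there is a maximizer $x\in D$, called a *witness*, with the following properties:

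- (a) The ball of radius $1/K$ around $x$ lies in $D$.
- (b) For all $y\in\mathbb R^d$, we have $r(y)\ge-\frac K4|y-x|^2$.
- (c) Each $y\in D$ has a translate $\bar y\in y+\Pi$ such that $r(\bar y+u)\ge|\bar y+u-x|^2/K$ for all $|u|\le1/K$.

These events increase with $K$. Almost surely, any interior maximizer $x$ is a witness for large $K$. Property (a) is immediate, and (b) follows because $r\ge0$ near $x$ and $f(y)=o(|y|)$ at infinity.

For (c), consider the points of $D+\Pi$ that are at least as close to $x$ as any of their $\Pi$-translates. They form a compact set containing a translate of each $y\in D$. On this set, $r$ is non-negative and vanishes only at $x$. Quadratic growth near $x$ and continuity elsewhere give (c). Hence $\mathbb P[\mathcal I\setminus\mathcal I_K]\to0$.

From now on, fix $K\ge\max\{1,2\Lambda\}$, and let $0<|\Delta|\le1/K$ and $L\ge1$. By (a) and (c), the functions $f$ and $f(\cdot+\Delta)$ have the same maximum on $D$ whenever $\mathcal I_K$ holds.

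**Comparison with a penalized problem.** Fix one ball $\mathcal B$ and its map $h$. Let $g$ be drawn from the prior, let $s$ be independent and uniform on the unit ball, and consider $f=g+s\cdot h$. Suppose that this $f$ has a witness $x\in\mathcal B$. Define
$$e=\nabla(s\cdot h)(x),\qquad\theta=x+e/K,$$
$$q(y)=s\cdot\big(h(y)-h(x)\big)-e\cdot(y-x)+\tfrac K2|y-x|^2.$$
Since $K\ge2\Lambda$, Taylor's theorem gives
$$\tfrac K4|y-x|^2\le q(y)\le K|y-x|^2,\qquad|\nabla q(y)|\le2K|y-x|.\tag{18}$$
Expanding the squares, we also have
$$\Big(g(x)-\tfrac K2|x-\theta|^2\Big)-\Big(g(y)-\tfrac K2|y-\theta|^2\Big)=r(y)+q(y).$$
This is non-negative by (b) and (18). Thus $x$ solves the penalized problem for $g$ with center $\theta$, and its regret function is $r_\theta=r+q$.

Call a center *bad* for $g$ if the event in (3) occurs at that center, and suppose that $\theta$ is not bad. For $y\in D$, put $y_0=\bar y$ and $y_1=\bar y+\Delta$. By (c) and (18), we have $|y_i-x|^2\le Kr(y_i)$ and $r_\theta(y_i)\le2K^2r(y_i)$. Therefore
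$$r(y_0)+r(y_1)\ge\frac{\varrho(\Delta)^2}{2K^2L}.$$
Bounding the increments of $r_\theta$ and $q$ separately also gives
$$|r(y_1)-r(y_0)|\le\Big(K\sqrt{2L}\,\varrho(\Delta)+2K^{3/2}|\Delta|\Big)\Big(\sqrt{r(y_0)}+\sqrt{r(y_1)}\Big).$$
Lemma 2 gives $\sqrt K|\Delta|\le2\varrho(\Delta)$, so the first factor on the right is at most $6K\sqrt L\,\varrho(\Delta)$. By periodicity, $f$ is $(\Delta,36K^2L)$-regular.

**The center is rarely bad.** The center $\theta$ depends on $g$, so (3) does not apply to it directly. Fix $g$, and consider two parameters $s,s'$ with witnesses $x,x'\in\mathcal B$ and corresponding $e,e',\theta,\theta'$. Optimality of the witnesses gives
$$(s-s')\cdot\big(h(x)-h(x')\big)\ge0.$$
Expanding $s\cdot h$ at $x$ and $s'\cdot h$ at $x'$, we deduce that $(e-e')\cdot(x-x')\ge-\Lambda|x-x'|^2$. Hence
$$(\theta-\theta')\cdot(x-x')\ge\tfrac12|x-x'|^2,$$
and so $|x-x'|\le2|\theta-\theta'|$.

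Since $s=K(\nabla h(x))^{-1}(\theta-x)$, it follows that $s$ is a Lipschitz function of $\theta$ on the set of centers that arise. These centers lie in a fixed bounded set. Neither that set nor the Lipschitz constant depends on $g$, $\Delta$ or $L$.

By (3) and Fubini's theorem, the bad centers in this bounded set have expected volume $O(1/L)$. The same bound holds for their Lipschitz image. Let $\mathcal N_{\Delta,L}$ be the set of functions that have a witness in $\mathcal B$ but are not $(\Delta,36K^2L)$-regular. We have shown that
$$\sup_{0<|\Delta|\le1/K}\mathbb P\big[g+s\cdot h\in\mathcal N_{\Delta,L}\big]=O(1/L).$$

**Completion of the proof.** By Cameron–Martin, the prior is absolutely continuous with respect to the law of $g+s\cdot h$. Neither law depends on $\Delta$ or $L$. The prior probability of $\mathcal N_{\Delta,L}$ therefore tends to zero as $L\to\infty$, uniformly in $\Delta$. Summing over the finitely many balls $\mathcal B$ proves Lemma 3. ∎
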